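\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Qs}{Q_{\star}}
\newcommand{\Rs}{R_{\star}}
\newcommand{\Dp}{\mathcal{D}_d^{+}}

\title{Linearly Convergent Algorithms for Sandwiched Augustin Means of Order $\alpha>1/2$\\
with Applications to Entanglement-Assisted R\'enyi Capacity and Norms of Completely Positive Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\alpha$-$z$ Augustin mean minimizes a weighted sum of $\alpha$-$z$ R\'enyi divergences from $n$ given $d$-by-$d$ quantum states. The choice $z=1$ gives the Petz divergence, and $z=\alpha$ gives the sandwiched divergence. For all $\alpha\in(0,1)\cup(1,\infty)$ and $z>\max\{0,1-\alpha\}$, we give an iteration that converges to the mean in relative entropy, and to the optimal value, at a linear rate that depends only on $\alpha$ and $z$. For the sandwiched divergence with $\alpha>1/2$, both errors are at most $2\lvert1-1/\alpha\rvert^{T-1}\log d$ at step $T$, whatever the input states. When $\alpha$ and $z$ both exceed $1$, each step calls the Petz-Augustin iteration of Chu, Tseng, and Li. The method also computes the sandwiched conditional entropy and mutual information. When $z=1-\alpha$, the best of $T$ iterates has error at most $\log(d)/T$. For fixed rational $\alpha$ and $z$ with $z<1-\alpha$, approximating the optimal value to within a certain additive constant is NP-hard.

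The convergence proofs rest on a noncommutative Friedland-Karlin inequality, which lets relative entropy replace the Thompson metric when the iteration is not order-preserving. We apply it to two further problems. For any finite-dimensional quantum channel and any $\alpha>1$, we obtain a closed-form Blahut-Arimoto-type algorithm for the entanglement-assisted sandwiched R\'enyi capacity, with error $O(1/T)$ and logarithmic dependence on the dimensions. We also prove that the power method computes the Schatten $p\to q$ norm of a completely positive map at the linear rate $(q-1)/(p-1)$ for $1<q<p<\infty$, and at the rate $\log(d)/(pT)$ for $1<q=p<\infty$.
\end{abstract}

\section{Introduction}
Let $A_1,\dots,A_n$ be quantum states in $\mathbb{C}^{d\times d}$, and let $w_1,\dots,w_n>0$ sum to one. For $\alpha\in(0,1)\cup(1,\infty)$ and $z>0$, the \emph{$\alpha$-$z$ Augustin mean} is \cite{MO21}
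\begin{equation}\label{eq:mean}
\Qs\in\argmin_{Q\in\Dp}F(Q),\qquad F(Q)\coloneqq\sum_{j=1}^n w_jD_{\alpha,z}(A_j\|Q).
\end{equation}
Here $\Dp$ is the set of full-rank states, and
\[
D_{\alpha,z}(A\|Q)\coloneqq\frac1{\alpha-1}\log\Tr\Big[\big(A^{\alpha/(2z)}Q^{(1-\alpha)/z}A^{\alpha/(2z)}\big)^z\Big]
\]
is the $\alpha$-$z$ R\'enyi divergence \cite{AD15}. The value $F_\star\coloneqq\inf F$ is the \emph{Augustin information}. The divergence is that of Petz \cite{Petz86} for $z=1$, and it is the sandwiched divergence $\widetilde D_\alpha$ \cite{MDSFT13,WWY14} for $z=\alpha$.

\paragraph{Motivation.}
The sandwiched Augustin information of orders $\alpha>1$ determines the strong converse exponent of constant composition codes for classical-quantum channels \cite{MO21}. Minimizations of the same type define the sandwiched conditional entropy, which governs privacy amplification \cite{Dupuis23}, and the sandwiched mutual information. Maximizing the latter over the inputs of a channel gives the strong converse exponent of entanglement-assisted communication \cite{GW15,LY24}. No general closed form is known for these quantities, and the formulas for both exponents involve all orders in $(1,\infty)$.

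You, Cheng, and Li \cite{YCL22} studied first-order methods for the Petz and sandwiched problems and obtained asymptotic convergence. Chu, Tseng, and Li \cite{CTL25} then proved the linear rate $\lvert1-1/\alpha\rvert$ for the Petz problem with $\alpha>1/2$. Their proof is a contraction argument in the Thompson metric, so it needs each matrix power in the iteration to preserve or reverse the matrix order. For the sandwiched divergence, this fails at all large orders and at orders near $1/2$ (Section~\ref{sec:challenges}). To our knowledge, no linear rate independent of the dimension and the input states was available there.

\paragraph{Our Contributions.}
\begin{itemize}
\item In Section~\ref{sec:FK}, we prove a noncommutative version of the Friedland-Karlin inequality for completely positive maps (Theorem~\ref{thm:FK}).
\item In Section~\ref{sec:mean}, we treat problem \eqref{eq:mean} for all $\alpha\in(0,1)\cup(1,\infty)$ and $z>0$ (Theorems~\ref{thm:main} and~\ref{thm:hard}). With $\alpha$ and $z$ fixed, the results are as follows.
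\begin{center}
\begin{tabular}{ll}
\hline
Parameters & Error after $T$ steps\\
\hline
$\alpha<1$, $z>1-\alpha$ & $O(\theta^T\log d)$, $\theta=(1-\alpha)/\min\{1,z\}$\\
$\alpha>1$, $z\le1$ & $O(\theta^T\log d)$, $\theta=(\alpha-1)/(\alpha-1+z)$\\
$\alpha>1$, $z>1$ & $O(\theta^T\log d)$, $\theta=1-1/z$, with an inner loop\\
$z=1-\alpha$ & $\log(d)/T$ in value, for the best iterate\\
$z<1-\alpha$, both rational & a small constant error in value is NP-hard\\
\hline
\end{tabular}
\end{center}
In particular, the rate $\lvert1-1/\alpha\rvert$ is achieved for the sandwiched divergence at every order in $(1/2,1)\cup(1,\infty)$. The same rate holds for the sandwiched conditional entropy and mutual information.
\item In Section~\ref{sec:capacity}, we compute the entanglement-assisted sandwiched R\'enyi capacity of order $\alpha>1$. For any channel with input dimension $d_1$ and output dimension $d_2$, the best of $T$ closed-form iterations has error at most $\frac{\alpha}{\alpha-1}\log(d_1d_2)/T$.
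\item In Section~\ref{sec:norm}, we prove explicit convergence rates for the power method for Schatten $p\to q$ norms of completely positive maps, for all $1<q\le p<\infty$.
\end{itemize}
Throughout, matrix functions are assumed to be evaluated exactly.

\paragraph{Key Ideas.}
\begin{itemize}
\item We measure progress by the relative entropy $D(\Qs\|Q)$, which is affine in $\log Q$. Matrix powers merely rescale $\log Q$, whether or not they are operator monotone. What remains is to move a logarithm past a completely positive map, and Theorem~\ref{thm:FK} shows that the optimality conditions allow exactly this.
\item For $\alpha>1$ and $z>1$, we write each Schatten norm as a maximum over a dual state. With the dual states fixed, the problem becomes a Petz-Augustin problem, which the iteration of \cite{CTL25} solves. The relative entropy argument is then applied to the dual states.
\item For $z<1-\alpha$, the objective rewards low rank, and the problem encodes phase retrieval.
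\end{itemize}

\section{Related Work}
\subsection{Augustin Mean}
\paragraph{Commuting Case.}
Augustin's fixed-point iteration \cite{Augustin78} was analyzed in \cite{Nakiboglu19,Tsai24}, and our rule for $\alpha<1$ reduces to it when all matrices commute. Nakibo\u{g}lu \cite{Nakiboglu19} compared the optimization error with divergences from the mean; inequality \eqref{eq:compare} below is a quantum counterpart of two of his bounds. Our dual rule is a matrix relative of proportional response in Fisher markets, which Zhang \cite{Zhang11} analyzed by contraction of relative entropy. See also the fixed-point computation of Lewis weights by Padmanabhan \cite{Pad26}. Thus the choice of potential is classical, and our contribution is the inequality that makes it work for matrices.

\paragraph{Quantum Case.}
The closest work is \cite{CTL25}. Our rule for $\alpha>1$ and $z\le1$ is a direct extension of theirs, and so is its analysis. Mosonyi and Ogawa \cite{MO21} characterized $\alpha$-$z$ means by fixed-point equations. Brahmachari, Rubboli, and Tomamichel \cite{BRT23} gave a fixed-point algorithm for fidelity projections, which correspond to $\alpha=z=1/2$, with a linear rate that depends on a condition number. He, Saunderson, and Fawzi \cite{HSF25} constructed self-concordant barriers for sandwiched orders in $[1/2,2]$. Their approach allows general constraints but requires Newton systems in at least $d^2$ unknowns.

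Updates of the form $\exp(\log X+\log\nabla)$ are known as multiplicative gradient updates. They were studied by Lin, Cheng, and Li \cite{LCL21}, Zhao \cite{Zhao22}, and Chu and Li \cite{CL26}. We borrow this form, together with the use of the Golden-Thompson inequality to bound the normalizing factor.

\subsection{R\'enyi Capacities}
Arimoto \cite{Arimoto76} extended the Blahut-Arimoto algorithm to classical R\'enyi capacities. Non-asymptotic guarantees for the Petz capacity of classical-quantum channels, at orders below $1$, appear in \cite{CTL25,CTL26,LC26,CL26}. Ramakrishnan et al.\ \cite{RISB21} treated the entanglement-assisted capacity of quantum channels, which is the case $\alpha=1$. We are not aware of an earlier Blahut-Arimoto-type guarantee for its sandwiched R\'enyi version.

\subsection{Norms of Positive Maps}
Boyd \cite{Boyd74} introduced the power method for $\ell_p\to\ell_q$ norms. For nonnegative matrices and $p\ge q$, Bhaskara and Vijayaraghavan \cite{BV11} proved a polynomial iteration bound, and Objois and Vladu \cite{OV25} obtained nearly linear time with a different algorithm. Kochanowski, Fawzi, and Rouz\'e \cite{KFR25} proved that Schatten $p\to q$ norms of completely positive maps are efficiently computable for $p\ge q$. Section~\ref{sec:comparison} compares these results with ours.

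\section{Preliminaries}
\subsection{Notations}
For $X\ge0$ and $r>0$, let $\|X\|_r\coloneqq(\Tr X^r)^{1/r}$. The notation $Q\propto X$ means $Q=X/\Tr X$. The relative entropy is $D(R\|Q)\coloneqq\Tr[R(\log R-\log Q)]$. For states, it is nonnegative and satisfies $D(R\|I/d)\le\log d$. Matrix spaces carry the inner product $\langle X,Y\rangle=\Tr[X^*Y]$, and $\Phi^*$ is the adjoint of a linear map $\Phi$. We abbreviate ``completely positive'' to CP. A map $\Gamma$ is unital if $\Gamma(I)=I$.

\subsection{Matrix Inequalities}
The first lemma collects standard facts; see, e.g., \cite{Bhatia97}. Part (c) is the nonnegativity of the Petz divergence of order $1-a$.

\begin{lemma}\label{lem:standard}
\begin{itemize}
\item[(a)] (Golden-Thompson) If $X,Y>0$, then $\Tr\exp(\log X+\log Y)\le\Tr[XY]$.
\item[(b)] If $X\ge0$ and $0<b<1$, then $\|X\|_{1/b}=\max_R\Tr[R^{1-b}X]$ over states $R$. For $X\neq0$, the maximum is attained at $R\propto X^{1/b}$.
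\item[(c)] If $X\ge0$ and $a<0$, then $\|X\|_{1/(1-a)}=\inf_{Q\in\Dp}\Tr[Q^aX]$. For $X>0$, the infimum is attained at $Q\propto X^{1/(1-a)}$.
\item[(d)] On positive definite matrices, $X\mapsto X^s$ preserves order for $s\in[0,1]$ and reverses it for $s\in[-1,0]$.
\end{itemize}
\end{lemma}

\begin{lemma}[Hiai and Petz \cite{HP93}]\label{lem:HP}
If $R,X>0$ and $u\ge0$, then
\[
\Tr[R(u\log R+\log X)]\le\Tr[R\log(R^{u/2}XR^{u/2})].
\]
\end{lemma}

\begin{lemma}[Uhlmann \cite{Uhlmann77}]\label{lem:Uhlmann}
Let $\Gamma$ be unital and CP, let $R>0$, and let $Q=\Gamma^*(R)>0$. For every matrix $M$ and $c\in[0,1]$,
\[
\Tr[\Gamma(M)^*R^c\,\Gamma(M)R^{1-c}]\le\Tr[M^*Q^cMQ^{1-c}].
\]
\end{lemma}

\begin{lemma}[Lieb and Ruskai \cite{LR74}]\label{lem:LR}
Let $\Lambda$ be CP, and suppose $R>0$ and $\Lambda(R)>0$. For every matrix $N$, we have $\Lambda(N)\Lambda(R)^{-1}\Lambda(N)^*\le\Lambda(NR^{-1}N^*)$.
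\end{lemma}

\begin{lemma}[Hansen \cite{Hansen80}]\label{lem:Hansen}
Let $V$ be a contraction between finite-dimensional Hilbert spaces, and let $\Delta_1,\Delta_2\ge0$ satisfy $V\Delta_1V^*\le\Delta_2$. Then $V\Delta_1^sV^*\le(V\Delta_1V^*)^s\le\Delta_2^s$ for $0<s\le1$.
\end{lemma}

\section{Connection with the Friedland-Karlin Inequality}\label{sec:FK}
We first recall the commutative inequality and explain why the usual matrix arguments are insufficient. We then prove the generalization on which the paper is based.

\subsection{The Commutative Inequality}
Let $M$ be a matrix with positive entries, and let $x,y,v$ be positive vectors. Put $r_i=v_i(My)_i$ and $q_k=y_k(M^{\mathsf T}v)_k$. Jensen's inequality gives
\begin{equation}\label{eq:classicalFK}
\sum_ir_i\log\frac{(Mx)_i}{(My)_i}\ge\sum_kq_k\log\frac{x_k}{y_k}.
\end{equation}
When $y$ and $v$ are the Perron vectors of $M$, this is the inequality of Friedland and Karlin \cite{FK75}. Suppose instead that $y=q^a$ and $x=\tilde q^{\,a}$ for probability vectors $q$ and $\tilde q$. Then the right-hand side equals $-aD(q\|\tilde q)$. In this way, \eqref{eq:classicalFK} tracks relative entropy through an iteration built from positive linear maps and powers.

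\subsection{Challenges in the Noncommutative Case}\label{sec:challenges}
For the sandwiched divergence, put $Y=Q^{(1-\alpha)/\alpha}$ and $B_j=A_j^{1/2}YA_j^{1/2}$. The analogue of the operator in \cite{CTL25} is
\[
Y\mapsto\bigg(\sum_jw_j\frac{A_j^{1/2}B_j^{\alpha-1}A_j^{1/2}}{\Tr B_j^\alpha}\bigg)^{(1-\alpha)/(2\alpha-1)}.
\]
The inner exponent exceeds $1$ for $\alpha>2$, and the outer exponent exceeds $1$ for $1/2<\alpha<2/3$. Such powers are not operator monotone, so the Thompson metric argument is confined to orders between $2/3$ and $2$.

The operator Jensen inequality does not help either. It yields a version of \eqref{eq:classicalFK} whose right-hand side is $\Tr[Q\log(Q^{-a/2}YQ^{-a/2})]$. This expression is not affine in $\log Y$. Moreover, for $a>0$, Lemma~\ref{lem:HP} shows that it lies below the quantity we need, namely $\Tr[Q(\log Y-a\log Q)]$.

\subsection{A Noncommutative Friedland-Karlin Inequality}
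\begin{theorem}\label{thm:FK}
Let $a\le b$ be real numbers with $a\le1$ and $b\ge0$. Let $\Lambda$ be CP, and let $Q,R>0$ satisfy
\begin{equation}\label{eq:pair}
\Lambda(Q^a)=R^b,\qquad\Lambda^*(R^{1-b})=Q^{1-a}.
\end{equation}
Then, for all $Y,Z>0$,
\begin{align}
\Tr[R(\log\Lambda(Y)-b\log R)]&\ge\Tr[Q(\log Y-a\log Q)],\label{eq:FK1}\\
\Tr[Q(\log\Lambda^*(Z)-(1-a)\log Q)]&\ge\Tr[R(\log Z-(1-b)\log R)].\label{eq:FK2}
\end{align}
\end{theorem}

For $a=b=1$, inequality \eqref{eq:FK1} is the data processing inequality for relative entropy. For $a=b=0$, it follows from the operator Jensen inequality. We connect the two cases through the functional
\[
E_c(R,X)\coloneqq\Tr\big[R\big(\log(R^{c/2}XR^{c/2})-c\log R\big)\big],\qquad R,X>0,\quad c\in\mathbb{R}.
\]
The proof of the next lemma adapts the relative modular operator method of Petz \cite{Petz86}.

\begin{lemma}\label{lem:E}
\begin{itemize}
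\item[(a)] $E_c(R,X)$ is non-decreasing in $c\in\mathbb{R}$.
\item[(b)] If $\Gamma$ is unital and CP, $\Gamma^*(R)>0$, and $c\in[0,1]$, then $E_c(R,\Gamma(X))\ge E_c(\Gamma^*(R),X)$.
\end{itemize}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:HP}, applied with $R^{c/2}XR^{c/2}$ in place of $X$, gives $E_c(R,X)\le E_{c+u}(R,X)$ for $u\ge0$. This proves (a).

For (b), let $Q=\Gamma^*(R)$. Since $\Gamma$ is unital, $\Tr Q=\Tr R$. Define a linear map $V$ between matrix spaces by
\[
V\big(Q^{c/2}MQ^{(1-c)/2}\big)\coloneqq R^{c/2}\,\Gamma(M)R^{(1-c)/2}.
\]
By Lemma~\ref{lem:Uhlmann}, $V$ is a contraction. Its adjoint is
\[
V^*(K)=Q^{-c/2}\,\Gamma^*(N)\,Q^{-(1-c)/2},\qquad\text{where } N=R^{c/2}KR^{(1-c)/2}.
\]
In particular, $V^*(R^{1/2})=Q^{1/2}$. Consider the positive definite operators
\[
\Delta_1(M)\coloneqq Q^{c/2}XQ^{c/2}\,M\,Q^{-c},\qquad
\Delta_2(K)\coloneqq R^{c/2}\Gamma(X)R^{c/2}\,K\,R^{-c}.
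\]
Applying Lemma~\ref{lem:LR} to $\Gamma^*$, we obtain for every $K$
\begin{align*}
\langle V^*K,\Delta_1V^*K\rangle
&=\Tr[X\,\Gamma^*(N)Q^{-1}\Gamma^*(N)^*]
\le\Tr[X\,\Gamma^*(NR^{-1}N^*)]\\
&=\Tr[\Gamma(X)R^{c/2}KR^{-c}K^*R^{c/2}]
=\langle K,\Delta_2K\rangle.
\end{align*}
Hence $V\Delta_1V^*\le\Delta_2$. Evaluating the conclusion of Lemma~\ref{lem:Hansen} at $R^{1/2}$ gives
\[
\langle Q^{1/2},\Delta_1^sQ^{1/2}\rangle\le\langle R^{1/2},\Delta_2^sR^{1/2}\rangle,\qquad0<s\le1.
\]
The two sides agree at $s=0$, so their derivatives at $s=0$ satisfy the same inequality. Since left and right multiplications commute, these derivatives are $E_c(Q,X)$ and $E_c(R,\Gamma(X))$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:FK}]
Let $\Gamma(X)=R^{-b/2}\Lambda(Q^{a/2}XQ^{a/2})R^{-b/2}$. By \eqref{eq:pair}, this CP map is unital and $\Gamma^*(R)=Q$. The number $c=\max\{a,0\}$ lies in $[a,b]\cap[0,1]$. With $X=Q^{-a/2}YQ^{-a/2}$, Lemma~\ref{lem:E} gives
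\[
E_b(R,\Gamma(X))\ge E_c(R,\Gamma(X))\ge E_c(Q,X)\ge E_a(Q,X),
\]
which is \eqref{eq:FK1}. The hypotheses are preserved when $(\Lambda,Q,R,a,b)$ is replaced by $(\Lambda^*,R,Q,1-b,1-a)$, and this replacement turns \eqref{eq:FK1} into \eqref{eq:FK2}.
\end{proof}

\section{Computing the Augustin Mean}\label{sec:mean}
\subsection{Iteration Rules}
We solve a more general problem than \eqref{eq:mean}. Let $\Phi_j:\mathbb{C}^{d\times d}\to\mathbb{C}^{m_j\times m_j}$ be nonzero CP maps, and set
\begin{equation}\label{eq:general}
a\coloneqq\frac{1-\alpha}z,\qquad b\coloneqq\frac1z,\qquad
F(Q)\coloneqq-\frac1a\sum_{j=1}^nw_j\log\|\Phi_j(Q^a)\|_z .
\end{equation}
Note that $a<b$. As before, $F_\star$ is the infimum of $F$ over $\Dp$. The main examples are the following.
\begin{itemize}
\item The maps $\Phi_j(Y)=A_j^{\alpha/(2z)}YA_j^{\alpha/(2z)}$ give problem \eqref{eq:mean}.
\item Let $\rho$ be a state on a bipartite system $AB$, and let $n=1$ and $z=\alpha$. For $\Phi_1(Y)=\rho^{1/2}(I\otimes Y)\rho^{1/2}$, the value $-F_\star$ is the sandwiched conditional entropy $-\inf_Q\widetilde D_\alpha(\rho\|I\otimes Q)$.
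\item Replacing $I$ by $\rho_A^a$ in this map makes $F_\star$ the sandwiched mutual information $\inf_Q\widetilde D_\alpha(\rho\|\rho_A\otimes Q)$.
\end{itemize}

We assume that
\begin{equation}\label{eq:support}
\Phi_j(I)>0\ \text{ for all }j,\qquad\sum_j\Phi_j^*(I)>0.
\end{equation}
Both conditions are met after restricting to the supports of these matrices, and this does not change $F_\star$. Indeed, $\Phi_j(Y)$ depends only on the compression of $Y$ to the support of $\sum_j\Phi_j^*(I)$, and by Cauchy interlacing, compression does not increase $\Tr Y^{1/a}$. We write $m\coloneqq\max\{d,m_1,\dots,m_n\}$. For problem \eqref{eq:mean}, $m=d$.

For $Q\in\Dp$, define
\begin{gather*}
c_j(Q)\coloneqq\|\Phi_j(Q^a)\|_z,\qquad R_j(Q)\propto\Phi_j(Q^a)^z,\\
G(Q)\coloneqq\sum_jw_j\frac{\Phi_j^*\big(\Phi_j(Q^a)^{z-1}\big)}{\Tr[\Phi_j(Q^a)^z]}
=\sum_j\frac{w_j}{c_j(Q)}\Phi_j^*\big(R_j(Q)^{1-b}\big).
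\end{gather*}
Then $G(Q)>0$ and $\Tr[Q^aG(Q)]=1$. At step $t$, each of the following rules outputs a state $Q_t$ and an estimate $\widehat F_t$ of $F_\star$.

\paragraph{Rule I ($\alpha<1$).} Let $Q_1=I/d$, $\widehat F_t=F(Q_t)$, and
\[
Q_{t+1}\propto\exp\big(a\log Q_t+\log G(Q_t)\big).
\]

\paragraph{Rule II ($\alpha>1$, $z\le1$).} Let $Q_1=I/d$, $\widehat F_t=F(Q_t)$, and
\[
Q_{t+1}\propto G(Q_t)^{1/(1-a)}.
\]
For problem \eqref{eq:mean} with $z=1$, this is the iteration of \cite{CTL25}.

\paragraph{Rule III ($\alpha>1$, $z>1$).} Let $R_{1,j}=I/m_j$ and $\eta=|a|/(1+|a|)$. At step $t$, do the following.
\begin{itemize}
\item Form the function
\[
F_t(Q)\coloneqq\frac1{|a|}\sum_jw_j\log\Tr\big[\Phi_j^*(R_{t,j}^{1-b})\,Q^a\big].
\]
This is an instance of \eqref{eq:general} with scalar-valued maps, order $1-a$, and $z=1$, and it satisfies \eqref{eq:support}. Up to an additive constant, it is a Petz-Augustin objective.
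\item Starting from $I/d$, apply $k_t$ updates of Rule II to $F_t$, where $k_t\ge1$ is chosen so that
\[
|a|\,\eta^{k_t}\le\frac{(1-b)^t}{t(t+1)}.
\]
Call the result $Q_t$, and let $\widehat F_t=F_t(Q_t)$.
\item For each $j$, let $R_{t+1,j}\propto\exp\big((1-b)\log R_{t,j}+\log\Phi_j(Q_t^a)\big)$.
\end{itemize}

For problem \eqref{eq:mean}, counting an eigendecomposition as $O(d^3)$ operations, a step of Rule I or II costs $O(nd^3)$. A step of Rule III costs $O(nd^3+k_t(nd^2+d^3))$. In the sandwiched case, $\eta<1/2$ and $|a|=1-b$, so one may take $k_t=\lceil\log_2(t(t+1)(1-1/\alpha)^{1-t})\rceil$. This is logarithmic in $t$ and in the inverse of the accuracy reached. When $n=1$, a single inner update minimizes $F_t$ exactly, by Lemma~\ref{lem:standard}(c).

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)\cup(1,\infty)$ and $z>\max\{0,1-\alpha\}$, and assume \eqref{eq:support}. Then $F$ has a unique minimizer $\Qs$ in $\Dp$. For every $T\ge1$, the applicable rule satisfies
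\[
\max\big\{D(\Qs\|Q_T),\ |\widehat F_T-F_\star|\big\}\le C\,\theta^{T-1}\log m,
\]
where
\[
(\theta,C)=
\begin{cases}
\big((1-\alpha)/\min\{1,z\},\ 1\big)&\text{for Rule I},\\
\big((\alpha-1)/(\alpha-1+z),\ 1\big)&\text{for Rule II},\\
\big(1-1/z,\ 2(z-1)/(\alpha-1)\big)&\text{for Rule III}.
\end{cases}
\]
In particular, for $z=\alpha\in(1/2,1)\cup(1,\infty)$, both errors are at most $2\lvert1-1/\alpha\rvert^{T-1}\log m$.

If instead $z=1-\alpha>0$, then Rule I satisfies $\min_{t\le T}F(Q_t)-F_\star\le\log(d)/T$.
\end{theorem}

\paragraph{Roadmap.}
Section~\ref{sec:opt} shows that the optimality conditions have the form \eqref{eq:pair} and records what Theorem~\ref{thm:FK} then gives. Section~\ref{sec:onestep} analyzes the three rules, and Section~\ref{sec:proof} completes the proof. Section~\ref{sec:hard} treats the remaining range $z<1-\alpha$. In Lemmas~\ref{lem:opt}--\ref{lem:III}, we assume $z>1-\alpha$, which is equivalent to $a<1$.

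\subsubsection{Optimality Conditions}\label{sec:opt}
\begin{lemma}\label{lem:opt}
The function $F$ has a minimizer $\Qs\in\Dp$, and every such minimizer satisfies $G(\Qs)=\Qs^{1-a}$.
\end{lemma}

\begin{proof}
Suppose $a<0$. Then $\Phi_j(Q^a)\ge\Phi_j(I)$ for all $j$. By \eqref{eq:support}, $\sum_j\Tr\Phi_j(Q^a)\to\infty$ as $Q$ approaches a singular state. Hence $F(Q)\to\infty$, and a minimizer exists in $\Dp$.

Suppose $a>0$. The function $e^{-aF}=\prod_jc_j^{w_j}$ extends continuously to all states, so it has a maximizer $Q$, at which it is positive. Assume that the projection $\Pi$ onto the kernel of $Q$ is nonzero, and replace $Y=Q^a$ by $Y+s\Pi$ for small $s>0$. No eigenvalue of any $\Phi_j(Y)$ decreases. By \eqref{eq:support}, $\Phi_j(\Pi)\neq0$ for some $j$, so some eigenvalue grows by at least a constant multiple of $s$. Therefore $\prod_j\|\Phi_j(Y)\|_z^{w_j}$ grows by at least a constant multiple of $s^{\max\{1,z\}}$. Rescaling to restore $\Tr Y^{1/a}=1$ costs only a factor $1-O(s^{1/a})$. Since $1/a=z/(1-\alpha)>\max\{1,z\}$, this contradicts maximality. Thus $Q\in\Dp$.

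In both cases, $\Qs^a$ is a critical point of the scale-invariant function
\[
Y\mapsto\sum_jw_j\log\|\Phi_j(Y)\|_z-a\log\Tr Y^{1/a},\qquad Y>0.
\]
The gradient at that point is $G(\Qs)-\Qs^{1-a}$.
\end{proof}

Fix a minimizer $\Qs$, and write $R_{\star,j}=R_j(\Qs)$ and $c_{\star,j}=c_j(\Qs)$.

\begin{lemma}\label{lem:two}
For all $Q\in\Dp$ and $Z_1,\dots,Z_n>0$,
\begin{equation}\label{eq:primal}
\sum_jw_j\Tr\big[R_{\star,j}\big(\log\Phi_j(Q^a)-b\log R_{\star,j}\big)\big]\ge-aF_\star-aD(\Qs\|Q)
\end{equation}
and
\begin{multline}\label{eq:dual}
\Tr\Big[\Qs\Big(\log\sum_jw_j\Phi_j^*(Z_j)-(1-a)\log\Qs\Big)\Big]\\
\ge-aF_\star+\sum_jw_j\Tr\big[R_{\star,j}\big(\log Z_j-(1-b)\log R_{\star,j}\big)\big].
\end{multline}
\end{lemma}

\begin{proof}
Let $\Lambda(Y)=\bigoplus_j(w_j^b/c_{\star,j})\Phi_j(Y)$ and $R=\bigoplus_jw_jR_{\star,j}$. Then $\Lambda(\Qs^a)=R^b$ by definition, and $\Lambda^*(R^{1-b})=G(\Qs)=\Qs^{1-a}$ by Lemma~\ref{lem:opt}. Apply Theorem~\ref{thm:FK} with $Y=Q^a$ and $Z=\bigoplus_jw_j^{1-b}c_{\star,j}Z_j$, and use $\sum_jw_j\log c_{\star,j}=-aF_\star$.
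\end{proof}

Let $U(Q)\coloneqq\sum_jw_jD(R_{\star,j}\|R_j(Q))$. Since $\log\Phi_j(Q^a)=\log c_j(Q)\,I+b\log R_j(Q)$, inequality \eqref{eq:primal} can be rewritten as
\begin{equation}\label{eq:compare}
0\le b\,U(Q)\le a\big[D(\Qs\|Q)-(F(Q)-F_\star)\big].
\end{equation}
Thus $F(Q)-F_\star\le D(\Qs\|Q)$ when $\alpha<1$, and the reverse inequality holds when $\alpha>1$.

\subsubsection{Contractivity of the Three Rules}\label{sec:onestep}
In each lemma, $\theta$ is the constant of Theorem~\ref{thm:main} for the rule in question.

\begin{lemma}\label{lem:I}
Rule I satisfies $D(\Qs\|Q_{t+1})\le\theta\big[D(\Qs\|Q_t)-(F(Q_t)-F_\star)\big]$.
\end{lemma}

\begin{proof}
By the Golden-Thompson inequality, the normalizing factor in Rule I is at most $\Tr[Q_t^aG(Q_t)]=1$. Hence
\[
D(\Qs\|Q_{t+1})\le aD(\Qs\|Q_t)-\Tr\big[\Qs\big(\log G(Q_t)-(1-a)\log\Qs\big)\big].
\]
Take $Z_j=R_j(Q_t)^{1-b}/c_j(Q_t)$ in \eqref{eq:dual}. It follows that the last trace is at least $a(F(Q_t)-F_\star)-(1-b)U(Q_t)$. Therefore
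\[
D(\Qs\|Q_{t+1})\le a\big[D(\Qs\|Q_t)-(F(Q_t)-F_\star)\big]+(1-b)U(Q_t).
\]
If $b\ge1$, we drop the last term and obtain the factor $a=(1-\alpha)/z$. If $b<1$, we bound it by \eqref{eq:compare} and obtain the factor $a+a(1-b)/b=1-\alpha$.
\end{proof}

The next lemma is a one-sided form of the argument in \cite{CTL25}. Using only one side removes the dependence on the smallest eigenvalue of $\Qs$.

\begin{lemma}\label{lem:II}
Rule II satisfies $F(Q_t)-F_\star\le\theta^{t-1}\log d$.
\end{lemma}

\begin{proof}
Here $a<0$ and $\theta=-a/(1-a)\in(0,1)$. Suppose that $Q_t^a\le s\Qs^a$, so that $\Phi_j(Q_t^a)\le s\Phi_j(\Qs^a)$. Since $0<z\le1$, Lemma~\ref{lem:standard}(d) gives
\[
\Phi_j(Q_t^a)^{z-1}\ge s^{z-1}\Phi_j(\Qs^a)^{z-1},\qquad
\Tr[\Phi_j(Q_t^a)^z]\le s^z\Tr[\Phi_j(\Qs^a)^z].
\]
Hence $G(Q_t)\ge s^{-1}G(\Qs)=s^{-1}\Qs^{1-a}$. By Lemma~\ref{lem:standard}(c), $\|G(Q_t)\|_{1/(1-a)}\le\Tr[Q_t^aG(Q_t)]=1$, so the normalizing factor in Rule II is at most $1$. Consequently,
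\[
Q_{t+1}^a\le G(Q_t)^{-\theta}\le s^\theta\Qs^a.
\]
Initially, $Q_1^a=d^{|a|}I\le d^{|a|}\Qs^a$. By induction, $Q_t^a\le d^{|a|\theta^{t-1}}\Qs^a$, and substitution in \eqref{eq:general} gives the claim.
\end{proof}

\begin{lemma}\label{lem:III}
Let $U_t=\sum_jw_jD(R_{\star,j}\|R_{t,j})$. Rule III satisfies
\[
U_{t+1}+|a|\,D(\Qs\|Q_t)+|a|\,(F_\star-\widehat F_t)\le\theta\,U_t.
\]
\end{lemma}

\begin{proof}
By the Golden-Thompson inequality, the normalizing factor of $R_{t+1,j}$ is at most $\Tr[R_{t,j}^{1-b}\Phi_j(Q_t^a)]$. The weighted sum of the logarithms of these traces is $|a|\widehat F_t$. Hence
\[
U_{t+1}\le(1-b)U_t-\sum_jw_j\Tr\big[R_{\star,j}\big(\log\Phi_j(Q_t^a)-b\log R_{\star,j}\big)\big]+|a|\widehat F_t.
\]
Now apply \eqref{eq:primal}, noting that $-a=|a|$ and $1-b=\theta$.
\end{proof}

\subsubsection{Proof of the Main Theorem}\label{sec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
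For Rule I, Lemma~\ref{lem:I} gives $D(\Qs\|Q_T)\le\theta^{T-1}\log d$, and \eqref{eq:compare} transfers this bound to the function value. For Rule II, Lemma~\ref{lem:II} bounds the function value, and \eqref{eq:compare} transfers the bound to the relative entropy.

For Rule III, Lemma~\ref{lem:standard}(b) gives $F_t\le F$, so $\min F_t\le F_\star$. Lemma~\ref{lem:II} applies to $F_t$ with rate $\eta$. By the choice of $k_t$,
\begin{equation}\label{eq:inner}
|a|\,(\widehat F_t-F_\star)\le\frac{\theta^t\log m}{t(t+1)}.
\end{equation}
We have $U_1\le\log m$. Lemma~\ref{lem:III}, \eqref{eq:inner}, and induction give $U_t\le(2-1/t)\theta^{t-1}\log m$. A further use of Lemma~\ref{lem:III} and \eqref{eq:inner} shows that both $|a|\,D(\Qs\|Q_T)$ and $|a|\,|\widehat F_T-F_\star|$ are at most
\[
\theta U_T+\frac{\theta^T\log m}{T(T+1)}\le2\theta^T\log m.
\]
Since $\theta/|a|=(z-1)/(\alpha-1)$, this is the stated bound.

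In all three cases, $Q_T$ converges to an arbitrarily chosen minimizer in $\Dp$. The minimizer is therefore unique.

Finally, let $z=1-\alpha$, so that $a=1$. Keep $z$ fixed and replace $a$ by a number in $(0,1)$, which amounts to increasing $\alpha$. For the modified problem, the bracket in Lemma~\ref{lem:I} is nonnegative by \eqref{eq:compare}. We may thus replace $\theta$ by $1$ and sum over $t$, obtaining
\[
\sum_{t=1}^T\big(F(Q_t)-F(Q)\big)\le\log d\qquad\text{for all }Q\in\Dp.
\]
For fixed $T$ and $Q$, the left-hand side is continuous in $a$, because all iterates are positive definite. Letting $a\uparrow1$ proves the last assertion.
\end{proof}

\begin{remark}
In Rule III, $\widehat F_T$ need not equal $F(Q_T)$. If $z\ge\alpha-1$, as in the sandwiched case, a state with nearly optimal value is easily obtained. Let $\delta=(2C\theta^{T-1}\log m)^{1/2}$. Pinsker's inequality gives $Q_T+\delta I\ge\Qs$. By Lemma~\ref{lem:standard}(d), the state proportional to $Q_T+\delta I$ has value at most $F_\star+\log(1+d\delta)$.
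\end{remark}

\subsubsection{Hardness for $z<1-\alpha$}\label{sec:hard}
\begin{theorem}\label{thm:hard}
Fix rational numbers $\alpha\in(0,1)$ and $z\in(0,1-\alpha)$. There is a constant $\varepsilon>0$ such that approximating $F_\star$ in \eqref{eq:mean} to within additive error $\varepsilon$ is NP-hard, even for rational weights and pure states with entries in $\mathbb{Q}(\mathrm i)$. This includes the sandwiched divergence of every rational order in $(0,1/2)$.
\end{theorem}

The reduction encodes signs in the amplitudes of a pure state, as in hardness proofs for pure-state tomography \cite{Meiburg23}. We do not impose \eqref{eq:support} here.

\begin{proof}
\emph{The source problem.} By the PCP theorem \cite{ALMSS98} and the standard reduction to one-in-three satisfiability \cite{Schaefer78}, there is $\gamma>0$ for which the following task is NP-hard. Given $N$ constraints of the form ``exactly one of these three literals is true,'' distinguish satisfiable instances from those in which every assignment violates at least $\gamma N$ constraints. The reduction preserves a gap because it replaces each clause $l_1\vee l_2\vee l_3$ by just three constraints, $(\neg l_1,u_1,u_2)$, $(l_2,u_2,u_3)$, and $(\neg l_3,u_3,u_4)$, with fresh variables $u_i$.

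Represent truth values by $x_1,\dots,x_k\in\{\pm1\}$, and put $x_0=1$. A constraint then reads $\ell(x)=0$, where
\[
\ell(x)=x_0+s_1x_{i_1}+s_2x_{i_2}+s_3x_{i_3},\qquad s_r\in\{\pm1\}.
\]
We may assume that every variable occurs.

\emph{The instance.} To each constraint, attach nine nonzero linear forms on $\mathbb{C}^{k+1}$, each with a target. The six forms $x_0$, $x_{i_1}$, $x_{i_2}$, $x_{i_3}$, and $x_0\pm\ell(x)$ have target $1$. The three forms $x_0+\mathrm ix_{i_r}$ have target $2$. Let $V$ be the matrix whose $9N$ rows are these forms, and let $t_j$ be the target of row $j$. The targets sum to $12N$, and $V$ has full column rank. Set $n=d=9N$ and
\[
P=V(V^*V)^{-1}V^*,\qquad A_j=\frac{Pe_je_j^*P}{P_{jj}},\qquad w_j=\frac{t_j}{12N}.
\]
These data are computable in polynomial time.

Let $p=z/(1-\alpha)\in(0,1)$. For $Q\in\Dp$, put $M=PQ^{1/p}P$ and $\mu=\Tr M$. Interlacing gives $\Tr M^p\le\Tr Q=1$, so $\mu\le1$. Since each $A_j$ is pure,
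\begin{equation}\label{eq:hard}
\frac{F(Q)-F_0}p=\sum_jw_j\log\frac{w_j}{M_{jj}/\mu}+\log\frac1\mu,
\qquad F_0\coloneqq p\sum_jw_j\log\frac{P_{jj}}{w_j}.
\end{equation}
Both terms on the right-hand side are nonnegative.

\emph{Satisfiable instances.} If $x$ satisfies every constraint, then $u=Vx/\sqrt{12N}$ is a unit vector in the range of $P$ with $|u_j|^2=w_j$. Letting $Q\to uu^*$ in \eqref{eq:hard} shows that $F_\star=F_0$.

\emph{Rounding.} Suppose that $F(Q)\le F_0+p\delta$. Let $\lambda$ be the largest eigenvalue of $M$, with unit eigenvector $u$. By \eqref{eq:hard},
\[
e^{-\delta}\le\mu\le\lambda^{1-p}\Tr M^p\le\lambda^{1-p}.
\]
Hence the trace norm of $M/\mu-uu^*$, which equals $2(1-\lambda/\mu)$, is at most $2\delta/(1-p)$. Pinsker's inequality, applied to the first term in \eqref{eq:hard}, now gives
\[
\sum_j\big||u_j|^2-w_j\big|\le\delta'\coloneqq\sqrt{2\delta}+\frac{2\delta}{1-p}.
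\]
As $u$ lies in the range of $P$, we can write $u=Vx/\sqrt{12N}$ with $x\in\mathbb{C}^{k+1}$. The errors $\big||(Vx)_j|^2-t_j\big|$ sum to at most $12N\delta'$. Thus, for all but $1200N\delta'$ constraints, each of the nine errors is at most $0.01$.

Let $y_i=\bar x_0x_i$, and let $\sigma_i\in\{\pm1\}$ be the sign of $\operatorname{Re}y_i$. Consider a constraint whose nine errors are at most $0.01$. For each of its variables, $|y_i|\in[0.99,1.01]$. The identity $|x_0+\mathrm ix_i|^2=|x_0|^2+|x_i|^2-2\operatorname{Im}y_i$ gives $|\operatorname{Im}y_i|\le0.015$. Hence $|\operatorname{Re}y_i-\sigma_i|\le0.03$. The parallelogram law gives $|\ell(x)|^2\le0.02$, so $|\bar x_0\ell(x)|\le0.15$. It follows that
\[
|1+s_1\sigma_{i_1}+s_2\sigma_{i_2}+s_3\sigma_{i_3}|\le0.15+0.01+0.09<1.
\]
The left-hand side is an integer, so $\sigma$ satisfies the constraint.

Choose the constant $\delta>0$ so that $1200\delta'<\gamma$. If every assignment violates at least $\gamma N$ constraints, we conclude that $F_\star\ge F_0+p\delta$. Since $F_0$ can be approximated efficiently, the theorem holds with $\varepsilon=p\delta/3$.
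\end{proof}

\section{Application to Entanglement-Assisted R\'enyi Capacity}\label{sec:capacity}
\subsection{Introduction}
Let $\mathcal N$ be a quantum channel with input dimension $d_1$, output dimension $d_2$, and Choi matrix $J=\sum_{i,k}e_ie_k^*\otimes\mathcal N(e_ie_k^*)$. After restricting the output space, we may assume $\mathcal N(I)>0$. For $\alpha>1$, the entanglement-assisted sandwiched R\'enyi capacity is
\[
C_\alpha\coloneqq\max_\rho I_\alpha(\rho),\qquad
I_\alpha(\rho)\coloneqq\inf_{Q\in\mathcal D_{d_2}^+}\widetilde D_\alpha\big((\rho^{1/2}\otimes I)J(\rho^{1/2}\otimes I)\,\big\|\,\rho\otimes Q\big),
\]
where $\rho$ ranges over states of dimension $d_1$. The strong converse exponent of entanglement-assisted communication at rate $r$ equals $\sup_{\alpha>1}\frac{\alpha-1}\alpha(r-C_\alpha)$ \cite{GW15,LY24}.

\subsection{Iteration Rule}
Let $b=1/\alpha$ and $a=b-1$. Factor $J=B^*B$, where $B$ has full row rank $d_3\le d_1d_2$. Consider the trilinear form
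\[
\Omega(X,Y,Z)\coloneqq\Tr[ZB(X\otimes Y)B^*],
\]
and define its partial gradients by
\[
\Omega(X,Y,Z)=\Tr[X\,G_1(Y,Z)]=\Tr[Y\,G_2(X,Z)]=\Tr[Z\,G_3(X,Y)].
\]
All three are positive definite at positive definite arguments, because both partial traces of $J$, as well as $BB^*$, are positive definite.

The definition of $\widetilde D_\alpha$ and Lemma~\ref{lem:standard}(b,c) give
\begin{equation}\label{eq:minimax}
e^{(1-b)I_\alpha(\rho)}=\inf_Q\|B(\rho^b\otimes Q^a)B^*\|_\alpha
=\inf_Q\max_R\Omega(\rho^b,Q^a,R^{1-b})
=\max_R\|G_2(\rho^b,R^{1-b})\|_{1/(1-a)},
\end{equation}
where $R$ ranges over states of dimension $d_3$. The last equality uses Sion's minimax theorem. It applies because $\Omega$ is bilinear in $(Y,Z)$, the set $\{Y>0:\Tr Y^{1/a}\le1\}$ is convex, and the set $\{Z\ge0:\|Z\|_{1/(1-b)}\le1\}$ is convex and compact.

The algorithm is as follows.
\begin{itemize}
\item Let $\rho_1=I/d_1$ and $R_1=I/d_3$.
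\item At step $t$, compute
\begin{align*}
Q_t&\propto G_2(\rho_t^b,R_t^{1-b})^{1/(1-a)},\\
\rho_{t+1}&\propto\exp\big(b\log\rho_t+\log G_1(Q_t^a,R_t^{1-b})\big),\\
R_{t+1}&\propto\exp\big((1-b)\log R_t+\log G_3(\rho_t^b,Q_t^a)\big).
\end{align*}
Output $\rho_t$ and $\widehat C_t=(1-b)^{-1}\log\lambda_t$, where $\lambda_t=\Omega(\rho_t^b,Q_t^a,R_t^{1-b})$.
\end{itemize}
There is no inner loop, and a step costs $O(d_1^3d_2^3)$ operations.

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:capacity}
For every channel as above and every $\alpha\in(1,\infty)$, we have $\widehat C_t\le I_\alpha(\rho_t)\le C_\alpha$ and
\[
\frac{\alpha-1}\alpha\Big(C_\alpha-\max_{t\le T}\widehat C_t\Big)\le\frac{\log(d_1d_2)}T .
\]
\end{theorem}

The factor $(\alpha-1)/\alpha$ is the one in the strong converse exponent. Each term of the supremum defining that exponent is therefore approximated with an error bound independent of $\alpha$.

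The proof needs a version of Lemma~\ref{lem:E}(b) with two arguments.

\begin{lemma}\label{lem:bilinear}
Let $\Gamma(X,Y)$ be a matrix-valued bilinear map that is CP in $X$ for each $Y\ge0$. Assume that $\Gamma(I,I)=I$ and that $\Gamma(X,Y)\ne0$ for all nonzero $X,Y\ge0$. Given $R>0$, define $S$ and $Q$ by $\Tr[SX]=\Tr[R\,\Gamma(X,I)]$ and $\Tr[QY]=\Tr[R\,\Gamma(I,Y)]$. Then, for $c\in[0,1]$, $a\le0$, and $X,Y>0$,
\[
E_c(R,\Gamma(X,Y))\ge E_c(S,X)+E_a(Q,Y).
\]
\end{lemma}

\begin{proof}
Let $Y=\sum_ky_k\Pi_k$ be the spectral decomposition. Put $\Gamma_k=\Gamma(\cdot,\Pi_k)$ and $S_k=\Gamma_k^*(R)$. Then $S_k>0$, $\sum_kS_k=S$, and $\Tr S_k=\Tr[Q\Pi_k]$. The map sending a block matrix $(X_{kl})$ to $\sum_k\Gamma_k(X_{kk})$ is unital and CP, and its adjoint sends $R$ to $\bigoplus_kS_k$. By Lemma~\ref{lem:E}(b),
\[
E_c(R,\Gamma(X,Y))\ge E_c\Big(\bigoplus_kS_k,\bigoplus_ky_kX\Big)
=E_c\Big(\bigoplus_kS_k,\bigoplus_kX\Big)+\Tr[Q\log Y].
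\]
Applying Lemma~\ref{lem:E}(b) again, now to $X\mapsto\bigoplus_kX$, bounds the first term below by $E_c(S,X)$. The second term is $E_0(Q,Y)$, which is at least $E_a(Q,Y)$ by Lemma~\ref{lem:E}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
Let $g(X,Z)=\|G_2(X,Z)\|_{1/(1-a)}$ and $\lambda_\star=\max_{\rho,R}g(\rho^b,R^{1-b})$. By Lemma~\ref{lem:standard}(c), $\lambda_t=g(\rho_t^b,R_t^{1-b})$. Equation \eqref{eq:minimax} gives the first claim and shows that $\lambda_\star=e^{(1-b)C_\alpha}$. It suffices to prove
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\log\frac{\lambda_\star}{\lambda_t}\le\log(d_1d_2).
\end{equation}
We prove \eqref{eq:regret} with $\Omega$ replaced by $\Omega+\delta\Tr[X]\Tr[Y]\Tr[Z]$ for $\delta>0$. This is enough, since the replacement does not decrease $\lambda_\star$, and $\lambda_1,\dots,\lambda_T$ are continuous at $\delta=0$. After the replacement, each $G_i$ is positive definite whenever its arguments are nonzero and positive semi-definite.

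Let $(\rho_\star,\Rs)$ be a maximizer. Put $X_\star=\rho_\star^b$, $Z_\star=\Rs^{1-b}$, $\Qs\propto G_2(X_\star,Z_\star)^{1/(1-a)}$, and $Y_\star=\Qs^a$. The function $g$ is differentiable at $(X_\star,Z_\star)$, with positive definite partial gradients $G_1(Y_\star,Z_\star)$ and $G_3(X_\star,Y_\star)$. If $X_\star$ were singular, adding $s$ times its kernel projection would increase $g$ at first order in $s$, while increasing $\|X_\star\|_{1/b}$ by only $O(s^{1/b})=o(s)$. Hence $X_\star>0$, and likewise $Z_\star>0$. The Lagrange conditions and the definition of $\Qs$ now read
\begin{equation}\label{eq:triple}
G_1(Y_\star,Z_\star)=\lambda_\star\rho_\star^{1-b},\qquad
G_2(X_\star,Z_\star)=\lambda_\star\Qs^{1-a},\qquad
G_3(X_\star,Y_\star)=\lambda_\star\Rs^b.
\end{equation}

Define
\begin{align*}
\Gamma_3(X,Y)&=\lambda_\star^{-1}\Rs^{-b/2}\,G_3\big(X_\star^{1/2}XX_\star^{1/2},Y_\star^{1/2}YY_\star^{1/2}\big)\,\Rs^{-b/2},\\
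\Gamma_1(Z,Y)&=\lambda_\star^{-1}\rho_\star^{-(1-b)/2}\,G_1\big(Y_\star^{1/2}YY_\star^{1/2},Z_\star^{1/2}ZZ_\star^{1/2}\big)\,\rho_\star^{-(1-b)/2}.
\end{align*}
For $Y\ge0$, the map $G_3(\cdot,Y)$ is CP, and so is its adjoint $G_1(Y,\cdot)$. By \eqref{eq:triple}, Lemma~\ref{lem:bilinear} applies to $\Gamma_3$ with $(R,S,Q)=(\Rs,\rho_\star,\Qs)$, and to $\Gamma_1$ with $(R,S,Q)=(\rho_\star,\Rs,\Qs)$. We take $c=b$ in the first case and $c=1-b$ in the second, and we choose the arguments so that $G_3$ and $G_1$ are evaluated at the current iterates. In both cases, the term $E_a$ equals $-aD(\Qs\|Q_t)\ge0$ and can be dropped. We obtain
\begin{align*}
\Tr\big[\Rs\big(\log G_3(\rho_t^b,Q_t^a)-b\log\Rs\big)\big]&\ge\log\lambda_\star-bD(\rho_\star\|\rho_t),\\
\Tr\big[\rho_\star\big(\log G_1(Q_t^a,R_t^{1-b})-(1-b)\log\rho_\star\big)\big]&\ge\log\lambda_\star-(1-b)D(\Rs\|R_t).
\end{align*}

Let $U_t=bD(\rho_\star\|\rho_t)+(1-b)D(\Rs\|R_t)$. By the Golden-Thompson inequality, the normalizing factors of $R_{t+1}$ and $\rho_{t+1}$ are both at most $\lambda_t$. The two inequalities above therefore give
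\[
\max\{D(\Rs\|R_{t+1}),\,D(\rho_\star\|\rho_{t+1})\}\le U_t-\log\frac{\lambda_\star}{\lambda_t}.
\]
The same bound holds for their convex combination $U_{t+1}$. Since $U_{T+1}\ge0$ and $U_1\le\log(d_1d_2)$, summing over $t$ proves \eqref{eq:regret}.
\end{proof}

\section{Application to Norms of Completely Positive Maps}\label{sec:norm}
\subsection{Introduction}
Let $\Phi$ be a nonzero CP map on $\mathbb{C}^{d\times d}$. Its Schatten $p\to q$ norm is attained at a positive semi-definite matrix \cite{Audenaert09}. Thus
\[
\|\Phi\|_{p\to q}=\max_Q\|\Phi(Q^{1/p})\|_q,
\]
where $Q$ ranges over states. The case $p=q$ includes the completely bounded $1\to p$ norm of a channel with Choi matrix $J$, through the map $\Phi(X)=J^{1/2}(X\otimes I)J^{1/2}$ \cite{DJKR06}. As in \eqref{eq:support}, we assume $\Phi(I)>0$ and $\Phi^*(I)>0$.

\subsection{Iteration Rule}
Let $a=1/p$ and $b=1/q$. The matrix form of Boyd's power method \cite{Boyd74} starts from $Q_1=I/d$ and computes
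\[
R_t\propto\Phi(Q_t^a)^{1/b},\qquad Q_{t+1}\propto\Phi^*(R_t^{1-b})^{1/(1-a)}.
\]
Its estimate of the norm is $\lambda_t=\|\Phi(Q_t^a)\|_q$.

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:norm}
Let $\Phi$ be as above, let $1<q\le p<\infty$, and put $\kappa=(q-1)/(p-1)$. For every $T\ge1$,
\[
0\le\log\frac{\|\Phi\|_{p\to q}}{\lambda_T}\le\frac{\log d}p\,\min\Big\{\kappa^{T-1},\frac1T\Big\}.
\]
If $q<p$, the maximizer $\Qs$ also satisfies $D(\Qs\|Q_{t+1})\le\kappa D(\Qs\|Q_t)$, from any full-rank starting state.
\end{theorem}

\begin{proof}
Let $\lambda_\star=\|\Phi\|_{p\to q}$ and $\mu_t=\|\Phi^*(R_t^{1-b})\|_{1/(1-a)}$. By Lemma~\ref{lem:standard}(b),
\[
\lambda_t=\Tr[R_t^{1-b}\Phi(Q_t^a)]\le\mu_t=\Tr[R_t^{1-b}\Phi(Q_{t+1}^a)]\le\lambda_{t+1}\le\lambda_\star.
\]
Hence $\epsilon_t=\log(\lambda_\star/\lambda_t)$ is nonnegative and non-increasing.

Suppose $q<p$. The problem is then \eqref{eq:general} with $n=1$, $z=q$, and $\alpha=1-q/p$, and we have $-aF_\star=\log\lambda_\star$. Write $\Rs=R_{\star,1}$ and $D_t=D(\Qs\|Q_t)$. Inequality \eqref{eq:primal} at $Q_t$ and inequality \eqref{eq:dual} at $Z_1=R_t^{1-b}$ give
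\[
bD(\Rs\|R_t)\le aD_t-\epsilon_t,\qquad
(1-a)D_{t+1}\le(1-b)D(\Rs\|R_t)-\log\frac{\lambda_\star}{\mu_t}.
\]
Since $\mu_t\le\lambda_\star$ and $a(1-b)/(b(1-a))=\kappa$, it follows that $D_{t+1}\le\kappa(D_t-p\epsilon_t)$. This proves the contraction. Dividing by $\kappa^t$ and summing over $t$ yields
\[
p\,\epsilon_T\sum_{t=1}^T\kappa^{1-t}\le D_1\le\log d.
\]
The sum is at least $\max\{\kappa^{1-T},T\}$, which proves the error bound.

The case $q=p$ follows by letting $p\downarrow q$. Indeed, $\lambda_T$ is continuous in $p$, and $\|\Phi\|_{p\to q}\ge\|\Phi\|_{q\to q}$ for $p\ge q$.
\end{proof}

\subsection{Comparison with Existing Work}\label{sec:comparison}
In terms of $Y=Q^{1/p}$, a step of the power method is $Y\mapsto\Phi^*(\Phi(Y)^{q-1})^{1/(p-1)}$, up to scaling. In the commuting case, this map is order-preserving and homogeneous of degree $\kappa$, which gives the classical contraction in the Hilbert and Thompson metrics. For matrices, both powers are operator monotone only when $q\le2\le p$. Theorem~\ref{thm:norm} retains the factor $\kappa$ without this restriction. It complements the polynomial-time result of \cite{KFR25} with an iteration count of $\lceil\log(d)/(p\epsilon)\rceil$ for a multiplicative error $e^\epsilon$, valid for every CP map and all $1<q\le p<\infty$. This is a noncommutative counterpart of the width-independent bound of \cite{OV25}, and it is achieved by the unmodified power method.

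The one-step factor $\kappa$ cannot be improved. Let $q<p$, and let $\Phi$ be the identity on $\mathbb{C}^{2\times2}$. Then $\Qs=I/2$ and $Q_{t+1}\propto Q_t^\kappa$, so $D(\Qs\|Q_{t+1})/D(\Qs\|Q_t)$ tends to $\kappa$ as $Q_t$ approaches a pure state. We do not claim that the rates in this paper are optimal among all first-order methods.

\begin{thebibliography}{99}\small
\bibitem{Arimoto76} S.~Arimoto. Computation of random coding exponent functions. \emph{IEEE Trans. Inf. Theory}, 22, 1976.
\bibitem{ALMSS98} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45, 1998.
\bibitem{Audenaert09} K.~M.~R. Audenaert. A note on the $p\to q$ norms of 2-positive maps. \emph{Linear Algebra Appl.}, 430, 2009.
\bibitem{AD15} K.~M.~R. Audenaert and N.~Datta. $\alpha$-$z$-R\'enyi relative entropies. \emph{J. Math. Phys.}, 56, 2015.
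\bibitem{Augustin78} U.~Augustin. \emph{Noisy Channels}. Habilitation thesis, Univ. Erlangen-N\"urnberg, 1978.
\bibitem{BV11} A.~Bhaskara and A.~Vijayaraghavan. Approximating matrix $p$-norms. In \emph{SODA}, 2011.
\bibitem{Bhatia97} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{Boyd74} D.~W. Boyd. The power method for $\ell^p$ norms. \emph{Linear Algebra Appl.}, 9, 1974.
\bibitem{BRT23} S.~Brahmachari, R.~Rubboli, and M.~Tomamichel. A fixed-point algorithm for matrix projections with applications in quantum information. arXiv:2312.14615, 2023.
\bibitem{CL26} C.-N. Chu and Y.-H. Li. Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework. arXiv:2610.16335, 2026.
\bibitem{CTL25} C.-N. Chu, W.-F. Tseng, and Y.-H. Li. A linearly convergent algorithm for Petz-Augustin means with applications to computing Petz-Augustin capacity and equilibrium prices in Fisher markets. arXiv:2502.06399, 2025.
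\bibitem{CTL26} C.-N. Chu, W.-F. Tseng, and Y.-H. Li. Algorithms for computing the Petz-Augustin capacity. arXiv:2601.06492, 2026.
\bibitem{DJKR06} I.~Devetak, M.~Junge, C.~King, and M.~B. Ruskai. Multiplicativity of completely bounded $p$-norms implies a new additivity result. \emph{Commun. Math. Phys.}, 266, 2006.
\bibitem{Dupuis23} F.~Dupuis. Privacy amplification and decoupling without smoothing. \emph{IEEE Trans. Inf. Theory}, 69, 2023.
\bibitem{FK75} S.~Friedland and S.~Karlin. Some inequalities for the spectral radius of non-negative matrices and applications. \emph{Duke Math. J.}, 42, 1975.
\bibitem{GW15} M.~K. Gupta and M.~M. Wilde. Multiplicativity of completely bounded $p$-norms implies a strong converse for entanglement-assisted capacity. \emph{Commun. Math. Phys.}, 334, 2015.
\bibitem{Hansen80} F.~Hansen. An operator inequality. \emph{Math. Ann.}, 246, 1980.
\bibitem{HSF25} K.~He, J.~Saunderson, and H.~Fawzi. Operator convexity along lines, self-concordance, and sandwiched R\'enyi entropies. arXiv:2502.05627, 2025.
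\bibitem{HP93} F.~Hiai and D.~Petz. The Golden-Thompson trace inequality is complemented. \emph{Linear Algebra Appl.}, 181, 1993.
\bibitem{KFR25} J.~Kochanowski, O.~Fawzi, and C.~Rouz\'e. Complexity of mixed Schatten norms of quantum maps. arXiv:2507.08358, 2025.
\bibitem{LC26} Y.-H. Lai and H.-C. Cheng. A mirror-descent algorithm for computing the Petz-R\'enyi capacity of classical-quantum channels. arXiv:2601.10558, 2026.
\bibitem{LY24} K.~Li and Y.~Yao. Strong converse exponent for entanglement-assisted communication. \emph{IEEE Trans. Inf. Theory}, 70, 2024.
\bibitem{LR74} E.~H. Lieb and M.~B. Ruskai. Some operator inequalities of the Schwarz type. \emph{Adv. Math.}, 12, 1974.
\bibitem{LCL21} C.-M. Lin, H.-C. Cheng, and Y.-H. Li. Maximum-likelihood quantum state tomography by Cover's method with non-asymptotic analysis. arXiv:2110.00747, 2021.
\bibitem{Meiburg23} A.~Meiburg. Inapproximability of positive semidefinite permanents and quantum state tomography. \emph{Algorithmica}, 85, 2023.
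\bibitem{MO21} M.~Mosonyi and T.~Ogawa. Divergence radii and the strong converse exponent of classical-quantum channel coding with constant compositions. \emph{IEEE Trans. Inf. Theory}, 67, 2021.
\bibitem{MDSFT13} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and M.~Tomamichel. On quantum R\'enyi entropies: A new generalization and some properties. \emph{J. Math. Phys.}, 54, 2013.
\bibitem{Nakiboglu19} B.~Nakibo\u{g}lu. The Augustin capacity and center. \emph{Probl. Inf. Transm.}, 55, 2019.
\bibitem{OV25} \'E.~Objois and A.~Vladu. Approximating $q\to p$ norms of non-negative matrices in nearly-linear time. arXiv:2503.19553, 2025.
\bibitem{Pad26} S.~Padmanabhan. Computing Lewis weights to high precision by fixed-point iteration. arXiv:2609.04338, 2026.
\bibitem{Petz86} D.~Petz. Quasi-entropies for finite quantum systems. \emph{Rep. Math. Phys.}, 23, 1986.
\bibitem{RISB21} N.~Ramakrishnan, R.~Iten, V.~B. Scholz, and M.~Berta. Computing quantum channel capacities. \emph{IEEE Trans. Inf. Theory}, 67, 2021.
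\bibitem{Schaefer78} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{STOC}, 1978.
\bibitem{Tsai24} C.-E. Tsai, G.-R. Wang, H.-C. Cheng, and Y.-H. Li. Linear convergence in Hilbert's projective metric for computing Augustin information and a R\'enyi information measure. arXiv:2409.02640, 2024.
\bibitem{Uhlmann77} A.~Uhlmann. Relative entropy and the Wigner-Yanase-Dyson-Lieb concavity in an interpolation theory. \emph{Commun. Math. Phys.}, 54, 1977.
\bibitem{WWY14} M.~M. Wilde, A.~Winter, and D.~Yang. Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy. \emph{Commun. Math. Phys.}, 331, 2014.
\bibitem{YCL22} J.-K. You, H.-C. Cheng, and Y.-H. Li. Minimizing quantum R\'enyi divergences via mirror descent with Polyak step size. In \emph{IEEE ISIT}, 2022.
\bibitem{Zhang11} L.~Zhang. Proportional response dynamics in the Fisher market. \emph{Theor. Comput. Sci.}, 412, 2011.
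\bibitem{Zhao22} R.~Zhao. The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones. arXiv:2207.13198, 2022.
\end{thebibliography}

\end{document}
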